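\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\jump}[2]{[\![#1]\!]_{#2}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Exact Recovery of the Training Data from One Node of the Primal-Dual Gradient Flow for Distributed Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, it is asked how much of the training data can be read from the messages of the primal-dual gradient flow for distributed support vector machines, in which samples are never transmitted. An eavesdropper is considered who records the exact message of one node and knows nothing about the graph. It is first proved that a switch in the dynamics of one sample reaches every node as a rank-one jump in a derivative. The jump gives the features, the label and the hop distance of that sample. Then, it is proved that under an arbitrarily small smooth dither the eavesdropper almost surely recovers every sample of the network that is off the margin, with no false report. Without dither, for generic data with a nonzero optimal weight vector and almost every initialization of the multipliers, all but $d+2$ samples are among those reported, where $d$ is the number of features. As many as $d+1$ support vectors can stay hidden.
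\end{abstract}

\section{Introduction}
In distributed support vector machines (DSVM), a training set is split among the nodes of a network, and the nodes compute a common classifier. Consensus based methods do so by exchanging optimization variables in place of support vectors \cite{forero,stolpe}. This saves communication, and it appears to keep the samples at the node that owns them. Bansode, Bahadure and Singh \cite{bbs} proposed a continuous-time method of this kind, the Arrow-Hurwicz-Uzawa flow of the DSVM Lagrangian. They wrote it as a feedback interconnection of two linear subsystems and a switched subsystem $H_3$, which holds the data. In \cite{bbs} the switches of $H_3$ are an obstacle to the stability analysis. Here they are studied as signals that travel through the network.

\subsection{Relevant Literature}
The work on such flows concerns mainly their asymptotic behavior \cite{bbs,holding,ozaslan}. Data reconstruction has been studied for other algorithms. In \cite{phong}, a single sample is obtained as the ratio of the weight gradient to the bias gradient. \cite{fowl,diana} separate the samples of a batch by moving activation thresholds across them, and \cite{diana} recovers arbitrarily large batches exactly. Both require a server that chooses the model and receives the updates directly. \cite{haim} reconstructs samples on the margin from the optimality conditions of a trained network. In decentralized learning, \cite{pasquini} attacks direct neighbors and \cite{yu} attacks secure aggregation. The closest work is \cite{elmrini}, which reaches distant nodes. It assumes a known gossip matrix and treats one private vector per node. Its recovery is exact for gossip averaging, at the nodes that satisfy a rank condition, and approximate for gradient descent. Proposed defenses for consensus type algorithms include vanishing masks and obfuscation signals \cite{altafini,kia}, and random initialization of the dual variables \cite{li}.

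Three ideas are borrowed below. The ratio of weight to bias components is that of \cite{phong}. That the kinks of a piecewise linear system expose its parameters one at a time underlies model extraction \cite{carlini}. That a local event in a linear network appears elsewhere as a jump in a derivative, of order increasing with the distance, is used for fault detection in \cite{rahimian}.

\subsection{Motivation and Contribution}
A node in \cite{bbs} transmits $2(d+1)$ signals, whatever the number of samples. Which samples of the network do these signals disclose? An explicit decoder is given, which uses the message of one arbitrary node and no other information. The following is proved for every connected graph and every partition of the data.
\begin{enumerate}
\item If one node adds an arbitrarily small smooth random signal to its dynamics, the decoder reports every sample off the margin and makes no false report. Smooth integrable masks of any size do not prevent this (Theorem \ref{thm:dither}).
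\item If that node also pushes its bias for a finite time, the entire dataset is reported, and the weights still converge to the optimum (Theorem \ref{thm:push}).
\item For the unperturbed flow with randomly initialized multipliers, generic data and nonzero optimal weights, at most $d+2$ samples in the whole network escape the decoder (Theorem \ref{thm:passive}).
\item Support vectors on the margin can be hidden even when all messages are observed, so $d+2$ cannot be replaced by $d$ (Proposition \ref{prop:hidden}).
\end{enumerate}
In contrast with the attacks above, the recovery is exact for any number of samples per node, at any distance, over an unknown graph. The main difficulty is to exclude simultaneous switches in a coupled nonsmooth system. The results concern exact continuous-time messages, and no claim is made for sampled or quantized ones.

The paper is arranged as follows. Section \ref{sec:prel} fixes the notation. Section \ref{sec:dyn} presents the dynamics and the decoder, Section \ref{sec:pass} gives two estimates, and Section \ref{sec:prop} follows a switch through the network. Sections \ref{sec:dither} and \ref{sec:free} prove the recovery theorems, and Section \ref{sec:hidden} shows their limits. Section \ref{sec:concl} contains the conclusions.

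\section{Preliminaries}\label{sec:prel}
\subsection{Distributed Support Vector Machines}
\subsubsection{Data Partitioning}
Let $G$ be a connected undirected graph on the nodes $1,\dots,m$, with Laplacian $L$ and hop distance $\dist$. The samples are $(x_i,y_i)\in\RR^d\times\{-1,1\}$, $i=1,\dots,n$. Throughout, the $x_i$ are distinct and both labels occur. Sample $i$ is stored at node $j(i)$, and $S_j=\{i:j(i)=j\}$. The column vectors
\[
a_i=y_i(x_i,1)\in\RR^{d+1}
\]
are then pairwise linearly independent. The data are in \emph{general position} if any $d+1$ of the $a_i$ are linearly independent.

\subsubsection{Optimization Problem}
Node $j$ holds a classifier $v_j=(w_j,b_j)\in\RR^{d+1}$. Let $h_i=1-\xi_i-a_i^Tv_{j(i)}$, and let $\kappa>0$ be the penalty, written $mC$ in \cite{bbs}. The DSVM problem is
\begin{align}
\begin{aligned}
\min~&\frac12\sum_j\norm{w_j}^2+\kappa\sum_i\xi_i\\
\mathrm{s.t.}~&h_i\le0,\quad\xi_i\ge0,\quad v_1=\dots=v_m.
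\end{aligned}\label{svm}
\end{align}
This convex quadratic program has a Karush-Kuhn-Tucker (KKT) point, and its optimal weight vector $w^*$ is unique. Sample $i$ is \emph{on the margin} of a classifier $v$ if $a_i^Tv=1$.

\subsection{Jumps of Derivatives}
A function $f$ is \emph{piecewise smooth at} $\tau$ if its restrictions to $[\tau-\varepsilon,\tau]$ and $[\tau,\tau+\varepsilon]$ are $C^\infty$ for some $\varepsilon>0$. In that case, let
\[
\jump{f}{N}=f^{(N)}(\tau^+)-f^{(N)}(\tau^-),
\]
and let $\ord f\in\{1,2,\dots,\infty\}$ be the least $N$ with $\jump{f}{N}\ne0$. The words ``before'' and ``after'' refer to short open intervals adjacent to $\tau$.

\section{Problem Formulation}
\subsection{Primal-dual dynamics and the decoder}\label{sec:dyn}
Let $\gamma_j=(\alpha_j,\beta_j)\in\RR^{d+1}$ be the consensus multiplier of node $j$, let $\theta_i$ be the multiplier of $h_i\le0$, and let $D=\mathrm{diag}(1,\dots,1,0)$. The flow of \cite{bbs} is
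\begin{align}
\dot v_j&=-Dv_j+\sum_{i\in S_j}\theta_ia_i-\sum_lL_{jl}(v_l+\gamma_l),\label{v}\\
\dot\gamma_j&=\sum_lL_{jl}v_l,\label{g}\\
\dot\theta_i&=[h_i]^+_{\theta_i},\qquad\dot\xi_i=[\theta_i-\kappa]^+_{\xi_i},\label{sample}
\end{align}
where $[f]^+_\zeta$ is $f$ if $\zeta>0$ and $\max\{f,0\}$ if $\zeta=0$.

\begin{remark}
In \cite{bbs} there is also a multiplier $\mu_i$ for $\xi_i\ge0$, which is redundant because $\xi_i$ is projected. It is printed there with the term $+\mu_i\xi_i$, which corresponds to $\xi_i\le0$. With the sign that \eqref{svm} requires, $\dot\mu_i=[-\xi_i]^+_{\mu_i}$, and $\mu_i$ stays at zero if it starts there. This is the case considered here.
\end{remark}

\subsubsection{Messages and inputs}
The \emph{message} of node $j$ is the matrix $Z_j=[v_j~~\gamma_j]\in\RR^{(d+1)\times2}$, which its neighbors need in \eqref{v}-\eqref{g}. With an input $U_j$ added, these equations read
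\begin{align}
\dot Z_j=\Big(\sum_{i\in S_j}\theta_ia_i-Dv_j\Big)\rho_0-\sum_lL_{jl}Z_lR+U_j,\label{node}
\end{align}
where
\[
R=\begin{bmatrix}1&-1\\1&0\end{bmatrix},\qquad\rho_r=[1~~0]\,R^r.
\]
One has $\rho_0=[1~~0]$, $\rho_1=[1~~{-1}]$, $\rho_2=[0~~{-1}]$ and $R^3=-I$. Hence
\begin{align}
\rho_r\text{ and }\rho_{r'}\text{ are parallel}\iff r\equiv r'\pmod 3.\label{mod}
\end{align}
The inputs are always $C^\infty$ and integrable on $[0,\infty)$. They cover additive masks: transmitting $Z_l+M_l$, with $M_l$ smooth and integrable, only changes the inputs, and $Z_l+M_l$ has the same jumps as $Z_l$.

\subsubsection{Initial states and exit times}
It is assumed that $\xi_i(0)=0$, that $0\le\theta_i(0)<\kappa$, and that $h_i(0)>0$ whenever $\theta_i(0)=0$. The zero state is an example. The \emph{exit time}
\[
\tau_i=\inf\{t>0:\theta_i(t)\notin(0,\kappa)\}
\]
then lies in $(0,\infty]$. For $t<\tau_i$,
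\begin{align}
\xi_i=0,\qquad\dot\theta_i=1-a_i^Tv_{j(i)}.\label{free}
\end{align}

\subsubsection{The decoder}
The eavesdropper records $Z_o$ for one node $o$. Let $Z_o$ be piecewise smooth at $\tau>0$ with $N=\ord Z_o<\infty$. The decoder \emph{reports} the triple $(x,y,r)$, where $x\in\RR^d$, $y=\pm1$ and $r\ge0$, if for some $\lambda>0$ one of the following holds:
\begin{align}
\begin{aligned}
N&=r+2,&\jump{Z_o}{N}&=\lambda\,y\,(x,1)\,\rho_r,\\
N&=r+4,&\jump{Z_o}{N}&=-\lambda\,y\,(x,1)\,\rho_r.
\end{aligned}\label{dec}
\end{align}
By \eqref{mod}, at most one triple is reported at each instant. Sample $i$ is said to be reported if $(x_i,y_i,\dist(o,j(i)))$ is reported at some instant. Any other report is \emph{false}.

\subsection{Passivity based estimates}\label{sec:pass}
Let $z=(v,\gamma,\theta,\xi)$ and $K=\{z:\theta\ge0,\ \xi\ge0\}$, with normal cone $\mathcal N_K$. The system \eqref{sample}-\eqref{node} has the form $\dot z\in-F(z)-\mathcal N_K(z)+U$, where $F$ is affine. Its cross terms are skew-symmetric, so
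\begin{align}
(F(z)-F(\hat z))^T(z-\hat z)\ge\sum_j\norm{w_j-\hat w_j}^2.\label{mono}
\end{align}
Thus $F+\mathcal N_K$ is maximal monotone. For such an operator and an input of locally bounded variation, every initial state in the domain has a unique locally Lipschitz solution \cite[Ch.~III]{brezis}. By monotonicity, any two solutions satisfy
\begin{align}
\norm{z(t)-\hat z(t)}\le\norm{z(0)-\hat z(0)}+\int_0^t\norm{U-\hat U}.\label{contr}
\end{align}
The equilibria for $U=0$ are the KKT points of \eqref{svm}. Differences between two solutions are denoted by $\delta$.

\subsubsection{A sample smooths its input}
\begin{lemma}\label{lem:smooth}
Consider two solutions of \eqref{sample} that are driven by two continuous signals $v_{j(i)}$ and agree at time $s$. If $\norm{\delta v_{j(i)}}\le e$ on $[s,s+\eta]$, then on this interval
\[
|\delta\theta_i|\le\norm{a_i}\eta e,\qquad|\delta\xi_i|\le\norm{a_i}\eta^2e.
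\]
\end{lemma}
\begin{proof}
Normal cones are monotone. Hence, almost everywhere,
\[
\delta\theta_i\,\delta\dot\theta_i\le-\delta\theta_i(\delta\xi_i+a_i^T\delta v_{j(i)}),\qquad
\delta\xi_i\,\delta\dot\xi_i\le\delta\xi_i\,\delta\theta_i.
\]
Their sum shows that $\norm{(\delta\theta_i,\delta\xi_i)}$ grows at rate at most $\norm{a_i}e$. The second inequality shows that $|\delta\xi_i|$ grows at rate at most $|\delta\theta_i|$.
\end{proof}

\subsubsection{Every sample off the margin exits}
\begin{proposition}\label{prop:margin}
For every $j$, $w_j(t)\to w^*$. Moreover, there is an optimal classifier whose margin contains every sample with $\tau_i=\infty$.
\end{proposition}
\begin{proof}
Let $z^*$ be an equilibrium. By \eqref{contr}, $z$ is bounded, and by \eqref{mono},
\[
\frac12\frac{d}{dt}\norm{z-z^*}^2\le-\sum_j\norm{w_j-w^*}^2+\norm{U}\norm{z-z^*}.
\]
So $w_j-w^*$ is square integrable. Its derivative is the sum of a bounded and an integrable function. It is therefore uniformly continuous and tends to zero.

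The second claim follows from the averaging argument of \cite{baillon}. For $\zeta\in K$,
\[
\frac12\frac{d}{dt}\norm{z-\zeta}^2\le F(\zeta)^T(\zeta-z)+\norm{U}\norm{z-\zeta}.
\]
Let $\bar z$ be a limit point of $T^{-1}\int_0^Tz$ as $T\to\infty$. Averaging gives $F(\zeta)^T(\zeta-\bar z)\ge0$ for all $\zeta\in K$. Letting $\zeta$ approach $\bar z$ along segments gives $F(\bar z)^T(\zeta-\bar z)\ge0$, so $\bar z$ is an equilibrium. If $\tau_i=\infty$, then $\theta_i$ is bounded, and averaging \eqref{free} gives $a_i^T\bar v_{j(i)}=1$.
\end{proof}

\subsection{Propagation of a switch through the network}\label{sec:prop}
Sample $i$ is said to \emph{switch alone} at $\tau>0$ if the state is piecewise smooth at $\tau$ and
\begin{align}
\ord\theta_k\ge\ord Z_{j(k)}\quad\text{for all }k\ne i.\label{alone}
\end{align}
Sample $k$ is \emph{quiet} at $\tau$ if one of the following holds throughout a neighborhood of $\tau$: $\theta_k=0$; or $\theta_k>0$ and $\xi_k=0$; or $\theta_k>0$ and $\xi_k>0$. If the state is piecewise smooth, a quiet sample satisfies the inequality in \eqref{alone}. Indeed, either $\theta_k$ vanishes, or $(\theta_k,\xi_k)$ obeys the same linear equation, driven by $v_{j(k)}$, on both sides of $\tau$.

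\subsubsection{The jump has rank one}
\begin{proposition}\label{prop:jump}
Let sample $i$ switch alone at $\tau$, and let $q=\ord\theta_i$. Let $r_l=\dist(l,j(i))$, and let $\pi_l\ge1$ be the number of shortest paths from $j(i)$ to $l$. Then $\ord Z_l\ge q+1+r_l$ for every node $l$. If $q<\infty$, then
\begin{align}
\jump{Z_l}{q+1+r_l}=\pi_l\,\jump{\theta_i}{q}\,a_i\,\rho_{r_l}.\label{rankone}
\end{align}
\end{proposition}
\begin{proof}
Since $U_l$ is smooth, \eqref{node} gives for $N\ge1$
\begin{align}
\jump{Z_l}{N}={}&\Big(\sum_{k\in S_l}\jump{\theta_k}{N-1}a_k-D\jump{v_l}{N-1}\Big)\rho_0\nonumber\\
&-\sum_{l'}L_{ll'}\jump{Z_{l'}}{N-1}R.\label{rec}
\end{align}
It is shown by induction on $N$ that $\jump{Z_l}{N}=0$ whenever $N\le q+r_l$. For $N=0$ this is continuity. Let $1\le N\le q+r_l$. If $L_{ll'}\ne0$, then $N-1\le q+r_{l'}$, so the last sum vanishes. Also $\ord Z_l\ge N$ by the induction hypothesis. This removes the term in $v_l$ and, by \eqref{alone}, the terms with $k\ne i$. If $i\in S_l$, then $r_l=0$ and $N-1<q$, so the term $k=i$ vanishes too.

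Now take $N=q+1+r_l$ in \eqref{rec}. If $r_l=0$, only the term $\jump{\theta_i}{q}a_i\rho_0$ remains. If $r_l>0$, only the neighbors $l'$ with $r_{l'}=r_l-1$ remain. For them $-L_{ll'}=1$, and their numbers $\pi_{l'}$ add up to $\pi_l$. Induction on $r_l$ gives \eqref{rankone}.
\end{proof}

\subsubsection{The jump is decoded correctly}
The following transitions of sample $i$ at $\tau$ are considered.
\begin{enumerate}
\item[T1.] $\theta_i>0$ before, $\theta_i=0$ after, and $h_i(\tau)<0$.
\item[T2.] $\theta_i=0$ before, $\theta_i>0$ after, $h_i(\tau)=0$, and $\dot h_i(\tau^+)>0$.
\item[T3.] $\xi_i>0$ before, $\xi_i=0$ after, and $0<\theta_i(\tau)<\kappa$.
\item[T4.] $\xi_i=0$ before, $\xi_i>0$ after, $\theta_i(\tau)=\kappa$, and $h_i(\tau)>0$.
\end{enumerate}

\begin{proposition}\label{prop:decode}
Let sample $i$ switch alone at $\tau$, and let $o$ be any node. At time $\tau$ the decoder reports sample $i$ in the cases T1 and T4, and nothing in the cases T2 and T3.
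\end{proposition}
\begin{proof}
Let $q=\ord\theta_i$. In T1, $q=1$ and $\jump{\theta_i}{1}=-h_i(\tau)>0$. In T2, $q=2$. In T3 and T4, $\dot\theta_i=1-\xi_i-a_i^Tv_{j(i)}$ near $\tau$, and $\ord v_{j(i)}\ge q+1$ by Proposition \ref{prop:jump}. Hence $\jump{\theta_i}{N+1}=-\jump{\xi_i}{N}$ for all $N\le q$, which forces $q=\ord\xi_i+1$. In T3, $\jump{\xi_i}{1}=\kappa-\theta_i(\tau)>0$, so $q=2$. In T4, $\jump{\xi_i}{1}=0$ and $\jump{\xi_i}{2}=h_i(\tau)>0$, so $q=3$ and $\jump{\theta_i}{3}<0$.

By \eqref{rankone}, T1 and T4 give the first and the second line of \eqref{dec}, with $r=r_o$. If $q=2$, then $\ord Z_o=r_o+3$. A report would need $r=r_o\pm1$ with $\rho_r$ parallel to $\rho_{r_o}$, which contradicts \eqref{mod}.
\end{proof}

\begin{remark}
The order of the jump gives only the sum $q+r_o$. Its direction gives $r_o$ modulo $3$, and this separates the three possible values of $q$. For this reason the label and the distance are found without knowledge of the graph.
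\end{remark}

\subsection{Recovery under a small dither}\label{sec:dither}
Fix a nonzero $C^\infty$ function $\psi\ge0$ supported in $[0,1]$. A \emph{bump} is a function $\psi((t-s)/\eta)E$, where $s\ge0$ and $\eta>0$ are rational and $E\in\RR^{(d+1)\times2}$ is a matrix unit. List the bumps as $\Psi_1,\Psi_2,\dots$. Given $\varepsilon>0$, choose $\varepsilon_\nu>0$ such that $\varepsilon_\nu(\norm{\Psi_\nu}_{C^\nu}+\norm{\Psi_\nu}_{L^1})\le2^{-\nu}\varepsilon$. The \emph{dither} is
\[
\sum_{\nu\ge1}\omega_\nu\Psi_\nu(t),
\]
where the $\omega_\nu$ are independent and uniform on $[-\varepsilon_\nu,\varepsilon_\nu]$. It is smooth, and its $C^1$ and $L^1$ norms are at most $\varepsilon$. In this subsection the initial state and the inputs are arbitrary and fixed, and the dither is added to the input of one node $p$. That node may be the eavesdropper, or an honest node that wishes to conceal its data.

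\subsubsection{Coincidences have probability zero}
For a rational $s\ge0$, let $\varphi_i(t)=\theta_i(s)+\int_s^th_i$. The \emph{monitors} of sample $i$ with base $s$ are the following six functions of $t\ge s$:
\begin{align*}
&\text{level }0:&&-a_i^T\dot v_{j(i)}\quad\text{and}\quad\kappa-a_i^T\dot v_{j(i)},\\
&\text{level }1:&&h_i,\\
&\text{level }2:&&\varphi_i\quad\text{and}\quad\varphi_i-\kappa,\\
&\text{level }3:&&\xi_i(s)+\textstyle\int_s^t(\varphi_i-\kappa).
\end{align*}
By \eqref{node} and \eqref{contr}, they are Lipschitz on bounded time intervals, uniformly in $\omega$, and they depend continuously on $\omega$.

\begin{lemma}\label{lem:monitor}
There is $\eta_0>0$ such that the following holds almost surely. For every rational $s\ge0$ and every $t\in(s,s+\eta_0)$, at most one of the $6n$ monitors with base $s$ vanishes at $t$.
\end{lemma}
\begin{proof}
\emph{Step 1: response to a short perturbation.} Change $U_p$ by a smooth $\Delta$ supported in $[s,s+2\eta]$, with supremum norm $|\Delta|$. All estimates below are on this interval, for small $\eta$. Their constants depend only on the graph and the data, and not on how the two solutions switch. In this proof $r_l=\dist(p,l)$, and $\pi_l$ counts the shortest paths from $p$ to $l$.

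Let $e_r$ be the supremum of $\norm{\delta Z_l}$ over the interval and over the nodes with $r_l\ge r$. By \eqref{node} and Lemma \ref{lem:smooth},
\[
e_0\le2\eta|\Delta|+c\eta e_0,\qquad e_r\le c\eta e_{r-1}\quad(r\ge1).
\]
Hence $e_r=O(\eta^{r+1}|\Delta|)$. Up to an error $O(\eta^{r_l+1}|\Delta|)$, the derivative $\delta\dot Z_l$ therefore equals $\Delta$ if $l=p$. Otherwise it equals the sum of $\delta Z_{l'}R$ over the neighbors $l'$ with $r_{l'}=r_l-1$. Let $\mathcal I$ denote integration from $s$. Induction on $r_l$ gives
\[
\delta\dot Z_l=\pi_l(\mathcal I^{r_l}\Delta)R^{r_l}+O(\eta^{r_l+1}|\Delta|).
\]
Let $g$ be a monitor of sample $i$ at level $\ell$. Put $r=r_{j(i)}$ and $N=r+\ell$. Since $v_l=Z_l\rho_0^T$, and $\delta\xi_i=O(\eta^{r+3}|\Delta|)$ by Lemma \ref{lem:smooth},
\begin{align}
\delta g=-\pi_{j(i)}a_i^T(\mathcal I^N\Delta)R^r\rho_0^T+O(\eta^{N+1}|\Delta|).\label{resp}
\end{align}

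\emph{Step 2: two monitors are moved independently.} The two monitors of one sample at one level differ by $\kappa$, so they never vanish together. Let $g_1,g_2$ be any other pair, with exponents $N_1,N_2$. Take $s=0$ and evaluate the leading terms of \eqref{resp} at $t=1$. This gives two linear functionals of $\Delta$, which are matrix valued measures on $(0,2)$. They are linearly independent. For two samples this holds because $a_i$ and $a_k$ are independent and $R$ is invertible. For one sample it holds because $N_1\ne N_2$.

A measure on $(0,2)$ that annihilates all bumps supported in $[0,2]$ is zero, because its mollifications vanish. So there are two such bumps $B_1,B_2$ on which the two functionals form an invertible $2\times2$ matrix. By continuity, this matrix has a uniformly bounded inverse when the time of evaluation ranges over some interval $[1,1+\sigma]$, where $0<\sigma<1$.

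For rational $s$ and $\eta$, the functions $B_1((t-s)/\eta)$ and $B_2((t-s)/\eta)$ are bumps. Let $u\in\RR^2$ be their coefficients in the dither, fix all other coefficients, and put
\[
\Phi_t(u)=\big(\eta^{-N_1}g_1(t),\ \eta^{-N_2}g_2(t)\big).
\]
By \eqref{resp}, $\Phi_t(u)-\Phi_t(u')$ is the above matrix, evaluated at time $(t-s)/\eta$ and applied to $u-u'$, plus $O(\eta\norm{u-u'})$. Hence there are $c_0,\eta_0>0$, independent of $s$ and $\omega$, such that
\begin{align}
\norm{\Phi_t(u)-\Phi_t(u')}\ge c_0\norm{u-u'}\label{lower}
\end{align}
for $\eta\le\eta_0$ and $t\in W=[s+\eta,s+(1+\sigma)\eta]$.

\emph{Step 3: a dimension count.} Suppose $\Phi_t(u)=\Phi_{t'}(u')=0$ with $t,t'\in W$. By \eqref{lower},
\[
c_0\norm{u-u'}\le\norm{\Phi_{t'}(u')-\Phi_t(u')}\le c_1|t-t'|,
\]
where $c_1$ is a Lipschitz constant of $\Phi$ in time. So the values $u$ for which $g_1$ and $g_2$ have a common zero in $W$ form a Lipschitz image of a subset of $W$. This is a null set of the plane. The corresponding set of $\omega$ is closed, and it has probability zero by Fubini's theorem. There are finitely many pairs of monitors and countably many $(s,\eta)$, and for each $s$ the intervals $W$ cover $(s,s+\eta_0)$.
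\end{proof}

\subsubsection{Samples switch one at a time}
\begin{proposition}\label{prop:simple}
Almost surely, at every $\tau>0$, either all samples are quiet, or exactly one is not quiet. In the second case that sample switches alone and makes one of the transitions T1-T4. At a finite exit time $\tau_i$, sample $i$ makes T1 or T4.
\end{proposition}
\begin{proof}
Assume the conclusion of Lemma \ref{lem:monitor} and fix $\tau$. A monitor is said to \emph{fire} if it vanishes at $\tau$ for all rational bases $s<\tau$ close enough to $\tau$. At most one monitor fires. Note that a variable with $\dot\zeta=[f]^+_\zeta$ increases strictly where $f>0$ and is nonincreasing where $f<0$. So, if $f<0$ on one side of $\tau$, then $\zeta$ is positive or identically zero on a short interval on that side. Two cases are considered for a sample $i$.

\emph{Case 1: $\theta_i(\tau)=0$.} Here $\theta_i<\kappa$ near $\tau$, so on each side $\dot\xi_i$ is constant and equals $0$ or $-\kappa$. The one-sided derivatives of $h_i$ at $\tau$ are thus values of level 0 monitors. If $h_i(\tau)=0$, then $h_i$ fires and these derivatives are nonzero. In every case $h_i$ has a constant nonzero sign before $\tau$, and also after $\tau$. The sign before is negative, since otherwise $\theta_i(\tau)>0$.

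If $\theta_i>0$ before, then $\varphi_i$ fires. Hence $h_i(\tau)\ne0$, and T1 occurs. Otherwise $\theta_i=0$ before. Then the sample is quiet if $h_i<0$ after. If $h_i>0$ after, then $h_i$ fires and T2 occurs.

\emph{Case 2: $\theta_i(\tau)>0$.} Here $\theta_i=\varphi_i$ near $\tau$ for $s$ close to $\tau$. The sample is quiet if $\xi_i(\tau)>0$, so let $\xi_i(\tau)=0$. If $\theta_i(\tau)=\kappa$, then $\varphi_i-\kappa$ fires and $\dot\theta_i(\tau)=h_i(\tau)\ne0$. In every case $\theta_i-\kappa$ has a constant nonzero sign on each side. The sign before is negative, since otherwise $\xi_i(\tau)>0$.

If $\xi_i>0$ before, then the level 3 monitor fires. Hence $\theta_i(\tau)<\kappa$, and T3 occurs. Otherwise $\xi_i=0$ before. Then the sample is quiet if $\theta_i(\tau)<\kappa$, and T4 occurs if $\theta_i(\tau)=\kappa$.

Every sample that is not quiet has a monitor that fires, so there is at most one such sample. On each side of $\tau$ the state solves a linear equation with smooth input, so it is piecewise smooth. The quiet samples satisfy \eqref{alone}. Finally, $0<\theta_i<\kappa$ and $\xi_i=0$ before $\tau_i$, while $\theta_i(\tau_i)\in\{0,\kappa\}$. The two cases then give T1 and T4, respectively.
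\end{proof}

\begin{theorem}\label{thm:dither}
Let a dither of any size $\varepsilon>0$ be added at any node. Almost surely, for every observed node $o$, the set of all reports of the decoder is
\[
\{(x_i,y_i,\dist(o,j(i))):\tau_i<\infty\}.
\]
Thus no report is false, and after a finite time all unreported samples lie on the margin of one optimal classifier.
\end{theorem}
\begin{proof}
Suppose all samples are quiet at $\tau$. After the samples with $\theta_k=0$ are deleted, the state solves one linear equation near $\tau$. So $Z_o$ is smooth there, and nothing is reported. At all other times Propositions \ref{prop:simple} and \ref{prop:decode} apply. They show that each report belongs to the sample that is not quiet, and that sample $i$ is reported at $\tau_i$ if $\tau_i<\infty$. A sample with $\tau_i=\infty$ is always quiet. The last claim follows from Proposition \ref{prop:margin}.
\end{proof}

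\begin{theorem}\label{thm:push}
In the setting of Theorem \ref{thm:dither}, let $P>\kappa n$. There is a deterministic $T<\infty$ with the following property. If node $p$ also adds to $\dot b_p$ a smooth compactly supported signal equal to $P$ on $[0,T]$, then almost surely all $n$ samples are reported by time $T$ and no report is false. Still $w_j(t)\to w^*$ for all $j$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:dither} and Proposition \ref{prop:margin}, it suffices to show that $\tau_i<T$ for all $i$. Let $n_-$ be the number of negative samples, and put
\[
c=\frac{P-\kappa n_-}{m+n_-}>0,\qquad w^\circ=-\frac{\kappa+c}{m}\sum_{y_i=-1}x_i.
\]
When the constant push is the only input, there is the following explicit solution. All nodes have $v_j=(w^\circ,b^\circ+ct)$. The positive samples have $\theta_i=\xi_i=0$. The negative samples have $\theta_i=\kappa+c$ and $\xi_i=1+x_i^Tw^\circ+b^\circ+ct$. For large $b^\circ$, \eqref{sample} holds for all $t\ge0$. Equation \eqref{g} holds for constant $\gamma$. The equations for $\dot v_j$ then prescribe constant values of $\sum_lL_{jl}\gamma_l$. These values add up to zero by the choice of $c$ and $w^\circ$, so a suitable $\gamma$ exists.

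By \eqref{contr}, the actual solution stays on $[0,T]$ within a distance of this one that is independent of $T$ and $\omega$. If $\tau_i\ge T$, then \eqref{free} gives $\theta_i(T)-\theta_i(0)=-y_icT^2/2+O(T)$. The left side lies in $[-\kappa,\kappa]$, which is impossible for large $T$.
\end{proof}

\subsection{Recovery without dither}\label{sec:free}
In this subsection the inputs are fixed and real analytic on $[0,\infty)$. The main example is $U=0$, the flow \eqref{v}-\eqref{sample} itself. Only finitely many random numbers are now available, all of them at time zero, so the proof of Lemma \ref{lem:monitor} does not apply. It is replaced by a symmetry. The following mode selection argument is standard for complementarity systems \cite{heemels} and is included for completeness.

\begin{lemma}\label{lem:forward}
Consider $\dot z=Mz+g(t)$ with $g$ analytic, where some coordinates are projected as in \eqref{sample}, and assume that solutions are unique. After every time $t_0$ there is an interval on which each projected coordinate is positive or identically zero.
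\end{lemma}
\begin{proof}
Let $J$ be the set of projected coordinates that vanish at $t_0$. For $H\subset J$, let $z^H$ be the analytic solution from $z(t_0)$ with the coordinates in $H$ frozen and the others unprojected. Put $f^H=Mz^H+g$. Start with $H=J$, and call all elements of $J$ undecided.

While some undecided $k$ has $f^H_k\not\equiv0$, choose one whose order of vanishing $\nu$ at $t_0$ is least. Call it decided, and remove it from $H$ if the leading coefficient of $f_k^H$ is positive. A removal changes $z^H$ and $f^H$ by $O((t-t_0)^{\nu+1})$. Hence the undecided orders remain at least $\nu$, and the chosen orders never decrease. The leading terms of the decided coordinates are therefore never altered.

At the end, just after $t_0$, one has $f_k^H\le0$ for $k\in H$ and $f^H_k>0$ for $k\in J\setminus H$. So $z^H$ solves the projected system there, and it equals $z$.
\end{proof}

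\begin{theorem}\label{thm:passive}
Let the data be in general position, and fix $v(0)$. For almost every $(\gamma(0),\theta(0))\in\RR^{m(d+1)}\times(0,\kappa)^n$ and every observed node $o$, the decoder reports all but at most
\[
\max\{d+2,\ n_0\}
\]
samples. Here $n_0$ is the largest number of samples on the margin of an optimal classifier. For fixed labels and almost every $(x_1,\dots,x_n)$, the data are in general position and either $w^*=0$ or $n_0\le d+1$.
\end{theorem}
\begin{proof}
\emph{Step 1: a reference system and its symmetry.} Fix a set $A$ of at least $d+3$ samples. Let $\hat z$ solve the system in which the samples of $A$ obey \eqref{free} for all time, with $\hat\theta_k$ free in sign, and all other equations are unchanged. This system is again maximal monotone, so it is well posed.

Let $\Gamma$ be the set of times $t>0$ that have no neighborhood on which each projected coordinate of $\hat z$ is positive or identically zero. By Lemma \ref{lem:forward}, each point of $\Gamma$ is isolated from the right, so $\Gamma$ is countable. Near any other positive time, $\hat z$ is analytic.

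Let $i\ne k$ belong to $A$. Choose $d+2$ samples of $A\setminus\{k\}$ that include $i$. By general position, their linear dependence has no zero coefficient. So there is $\chi\in\RR^A$ with
\[
\sum_{l\in A}\chi_la_l=0,\qquad\chi_i=1,\qquad\chi_k=0.
\]
Since $G$ is connected, there are vectors $\gamma'_1,\dots,\gamma'_m$ with
\[
\sum_{j'}L_{jj'}\gamma'_{j'}=\sum_{l\in A\cap S_j}\chi_la_l\quad\text{for all }j.
\]
Adding $\lambda(\gamma',\chi)$ to $(\hat\gamma,\hat\theta_A)$ does not change the right-hand side of the reference system. Hence, when the initial state moves along this line, $\hat\theta_i(t)$ becomes $\hat\theta_i(t)+\lambda$, while $\hat\theta_k(t)$ and $\Gamma$ stay fixed.

\emph{Step 2: generic crossings.} Put
\[
\mathcal C_i=\{t>0:\hat\theta_i(t)\in\{0,\kappa\}\}.
\]
It is claimed that, for almost every initial state and all $i\ne k$ in $A$,
\begin{enumerate}
\item[(a)] the derivative of $\hat\theta_i$ is nonzero on $\mathcal C_i$,
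\item[(b)] $\mathcal C_i\cap\Gamma=\emptyset$,
\item[(c)] $\mathcal C_i\cap\mathcal C_k=\emptyset$.
\end{enumerate}
The exceptional sets are projections of Borel sets of pairs (time, initial state). So they are Lebesgue measurable, and Fubini's theorem applies along the lines of Step 1.

On such a line, (a) fails only if $-\lambda$ or $\kappa-\lambda$ is a critical value of the $C^1$ function $\hat\theta_i$. These $\lambda$ form a null set by Sard's theorem. Property (b) fails for only countably many $\lambda$. So (a) and (b) hold almost everywhere, for every element of $A$. Property (a) for $k$ is constant along the line, and it makes $\mathcal C_k$ countable. On every line where it holds, (c) fails for only countably many $\lambda$. The claim follows.

\emph{Step 3: return to the true system.} Take an initial state for which (a)-(c) hold for each of the finitely many sets $A$. Let $\tau=\tau_i<\infty$, and suppose that $A=\{k:\tau_k\ge\tau\}$ has at least $d+3$ elements. By uniqueness, $z=\hat z$ on $[0,\tau]$, and $\tau\in\mathcal C_i$.

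By (b), $\hat z$ is analytic near $\tau$. By Lemma \ref{lem:forward}, $z$ is analytic on some interval $[\tau,\tau+\varepsilon]$. So $z$ is piecewise smooth at $\tau$. For each of its components $f$, $\ord f$ is the order of vanishing of $f-\hat f$ at $\tau^+$.

If $k\in A\setminus\{i\}$, then $0<\theta_k(\tau)<\kappa$ by (c), and $\xi_k(\tau)=0$. So $k$ is quiet. If $k\notin A$, then sample $k$ obeys \eqref{sample} in both systems. Lemma \ref{lem:smooth} with $s=\tau$ gives $\ord\theta_k\ge\ord Z_{j(k)}+1$. Thus sample $i$ switches alone. By (a), $h_i(\tau)\ne0$, so the transition is T1 or T4. By Proposition \ref{prop:decode}, sample $i$ is reported.

\emph{Step 4: counting.} Sort the samples by exit time. By Proposition \ref{prop:margin}, at most $n_0$ exit times are infinite. So Step 3 applies to all samples except the last $\max\{d+2,n_0\}$.

Finally, general position fails only on a null set of data. Suppose that it holds, and that $d+2$ samples are on the margin of $(w,b)$ with $w\ne0$, that is, $w^Tx_i+b=y_i$. Their labels are not all equal, since otherwise they would lie in a hyperplane. The determinant with rows $(x_i^T,1,y_i)$ is then a nonzero polynomial in the features, and it vanishes. This too happens only on a null set.
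\end{proof}

\begin{remark}
The directions $(\gamma',\chi)$ are of the kind that \cite{li} fills with noise to obtain privacy, since they leave the primal variables unchanged. Here this noise separates the exit times, and so exposes the samples.
\end{remark}

\begin{remark}
Theorem \ref{thm:passive} does not exclude false reports, which could arise from simultaneous switches. The set of reports is countable, however, because the reporting instants are isolated from each other. An independent point with a nonatomic law is therefore reported with probability zero. As a membership test, the decoder has no false positives and misses at most $\max\{d+2,n_0\}$ members.
\end{remark}

\subsection{Samples that stay hidden}\label{sec:hidden}
Until they exit, the samples act on the network only through first and second moments. These are invariant under orthogonal mixing, a fact used for data masking in \cite{ting}.

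\begin{proposition}\label{prop:hidden}
Let $A\subset S_j$ consist of at least three samples with the same label. Suppose that $\sigma\le\theta_i(t)\le\kappa-\sigma$ for some $\sigma>0$, all $i\in A$ and all $t\ge0$. Then the features and the initial multipliers of these samples can be changed, by an arbitrarily small amount, so that no original $x_i$, $i\in A$, remains in the dataset and all messages are unchanged for all time.
\end{proposition}
\begin{proof}
Let $Q$ be an orthogonal matrix indexed by $A$ with $Q\mathbf 1=\mathbf 1$. Put $x_i'=\sum_kQ_{ik}x_k$ and $\theta_i'(t)=\sum_kQ_{ik}\theta_k(t)$. Then $a_i'=\sum_kQ_{ik}a_k$, and by \eqref{free},
\[
\dot\theta_i'=1-a_i'^Tv_j,\qquad\sum_{i\in A}\theta_i'a_i'=\sum_{i\in A}\theta_ia_i.
\]
If $Q$ is close to the identity, each $\theta_i'$ stays in $(0,\kappa)$. With all other variables unchanged, this is the solution for the new data.

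Take $Q=e^{\lambda B}$, where $B$ is skew-symmetric and $B\mathbf 1=0$. For each $i$, the condition $\sum_kB_{ik}x_k=0$ defines a proper subspace of such matrices. Indeed, the generator of the rotations on three indices $i,k,l$ gives the value $x_k-x_l\ne0$. Choose $B$ outside these finitely many subspaces. For small $\lambda\ne0$, every $x'_i$ is close to $x_i$ and different from it.
\end{proof}

\begin{remark}
The hypothesis holds on open sets of initial states. Let $d\ge5$. Store at one node the $d+1$ vertices of a regular simplex, at least three with each label. Place any other samples in general position, on the correct side of the hard margin classifier of these vertices and strictly outside its margin. The closest points of the two opposite faces are their centroids, so all $d+1$ vertices have positive multipliers $\theta_i^*$. For large $\kappa$ these are less than $\kappa$, and $\xi^*=0$. By \eqref{contr}, Proposition \ref{prop:hidden} applies to both classes for all initial states near this equilibrium and all small inputs. So the exception for the margin in Theorem \ref{thm:dither} is necessary, and $d+1$ samples can escape in Theorem \ref{thm:passive}.
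\end{remark}

\begin{remark}
Some randomness or genericity is needed in all three theorems. Suppose the samples come in pairs that share a node and a label and differ only in the sign of the last feature. From the zero state with $U=0$, the last weight stays at zero by symmetry, and no message depends on that feature.
\end{remark}

\section{Conclusions}\label{sec:concl}
The paper determines what the primal-dual gradient flow for DSVM discloses about its training set. It is proved that, under an arbitrarily small dither, the message of any one node gives every sample off the margin, with its label and hop distance. Without dither, generically all but $d+2$ samples are disclosed when $w^*\ne0$. It remains open whether the unperturbed flow generically produces no false report, and whether generic data suffice when it starts from the zero state. The decoder uses derivatives of order up to $r+4$ at distance $r$, and the precision that this requires of sampled messages is not analyzed here.

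\end{document}
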